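# A Sharp Limit for Asynchronous Interference Compensation in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which utilities can be maximized by asynchronous interference feedback in a single channel wireless network. Huang, Berry and Honig gave a pricing algorithm for utilities with relative risk aversion between 1 and 2. We show that this range can be extended to $[1,3]$ and no further. The converse covers deterministic protocols with unlimited memory, in which users either broadcast interference prices or send arbitrary bounded messages to their interferers. The protocols must converge from every initial state, under every update schedule, and despite summable errors. If the risk aversion exceeds 3 at a single SINR, no such protocol converges on all networks, even to a stationary point. If it falls below 1, none always reaches the optimum. Sharp thresholds are also given for networks with a bounded interference-to-noise ratio.

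## I. Introduction

The nodes of an ad hoc network have no common clock, so a power control algorithm should work whenever they happen to update. Huang, Berry and Honig [1] achieved this with one interference price per user. Their asynchronous distributed pricing (ADP) algorithm maximizes the sum of utilities $u_i(\gamma_i)$ of the signal-to-interference plus noise ratios (SINRs) under arbitrary update times. Their guarantee requires the coefficient of relative risk aversion, $-\gamma u_i''(\gamma)/u_i'(\gamma)$, to lie in a proper subinterval of $[1,2]$.

The lower end of this range is the point at which a utility becomes concave in log-SINR. The upper end comes from a supermodularity argument. Above it lie the fairer utilities, for which the problem is still concave in the logarithms of the powers. One might therefore expect that damping, memory or richer messages would remove the upper limit.

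We show that the limit can be moved from 2 to 3, but not beyond. We consider deterministic protocols of two kinds. In the first, all users hear each other's prices. In the second, each receiver sends arbitrary bounded messages to the transmitters that interfere with it, and the users may know everything except the noise powers. A protocol must converge from every initial state, under every schedule, and despite summable errors in its outputs. We prove that the schedule can force any such protocol to imitate undamped price-taking responses. When the risk aversion exceeds 3, these responses oscillate on a sufficiently long path. A small change to the price update of [1] covers the whole interval $[1,3]$.

Other utilities have been treated by restricting the timing. Shi, Berry and Honig [2] allow risk aversion in $[0,2]$ when powers are updated one at a time using current prices. Methods with step sizes appear in [3]–[6]; in particular, [5] proves local convergence for any bounded risk aversion of at least 1. The asynchronous method of [7] allows general utilities, but its step size depends on a bound on the delays. For unrestricted update times and unrestricted gains, we know of no earlier range larger than that of [1]. Our results explain why some restriction is needed.

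Classical examples of asynchronous divergence [8], [9] concern a given iteration, whereas ours apply to every protocol in the two classes. We borrow from Hart and Mas-Colell [10] the idea of constraining an agent through other instances that it cannot distinguish from the true one. Jaggard *et al.* [11] derive asynchronous non-convergence from the presence of two stable states, and our example below risk aversion 1 uses that mechanism. Our main example applies to concave problems and instead produces a cobweb cycle [12]. The convergence proof uses a weighted maximum norm, a standard tool for asynchronous iterations [9], [13].

Sect. II gives the model and the modified algorithm. The converse is proved in Sect. III. Sect. IV treats weak interference and the size of the utility loss, and Sect. V concludes.

## II. Single Channel Networks

There are $M$ users, each a transmitter-receiver pair. User $i$ chooses a power $p_i\in\mathcal P_i=[P_i^{\min},P_i^{\max}]$, where $0<P_i^{\min}\le P_i^{\max}$. After the direct gains and the spreading factor are normalized, its SINR is

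$$\gamma_i=\frac{p_i}{J_i},\qquad J_i=n_i+\sum_{j\ne i}h_{ji}p_j. \tag{1}$$

Here $h_{ji}\ge0$ is the gain from transmitter $j$ to receiver $i$. Unlike [1], we let the noise power $n_i>0$ depend on the receiver, so that it can include interference from outside the network. User $i$ measures $J_i$, but does not observe its separate terms.

Let $\mathcal U$ be a nonempty family of twice continuously differentiable functions $v$ on $(0,\infty)$ with $v'>0$ and $v''<0$. The *risk aversion* of $v$ is $r_v(\gamma)=-\gamma v''(\gamma)/v'(\gamma)$. For example, the *$\alpha$-fair* utility $\gamma^{1-\alpha}/(1-\alpha)$, or $\log\gamma$ when $\alpha=1$, has risk aversion $\alpha$. Each user has a utility $u_i=\theta_iv_i$ with $\theta_i>0$ and $v_i\in\mathcal U$. The goal is to solve

$$\max_{p_i\in\mathcal P_i\ \forall i}\ U(\boldsymbol p)=\sum_{i=1}^M u_i(\gamma_i(\boldsymbol p)). \tag{P1}$$

Let $\mathcal N(\mathcal U)$ be the set of all such networks. For $\rho>0$, let $\mathcal N(\mathcal U,\rho)$ contain those with interference-to-noise ratio at most $\rho$, i.e., $\sum_{j\ne i}h_{ji}P_j^{\max}\le\rho n_i$ for all $i$. In these networks, interference makes up at most a fraction $\bar\kappa=\rho/(1+\rho)$ of each $J_i$.

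Given prices $\pi_j>0$, user $i$ pays $c_i=\sum_{j\ne i}h_{ij}\pi_j$ per unit of power. The power and price updates of [1] are

$$\mathcal W_i(J,c)=\arg\max_{p\in\mathcal P_i}\,\{u_i(p/J)-cp\},\qquad \mathcal C_i(p,J)=\frac{p}{J^2}\,u_i'(p/J).$$

*Lemma 1 ([1, Lemma 2]):* A profile $\boldsymbol p$ satisfies the Karush-Kuhn-Tucker (KKT) conditions of Problem P1 if and only if there are prices such that

$$p_i=\mathcal W_i(J_i,c_i),\qquad \pi_i=\mathcal C_i(p_i,J_i)\qquad\text{for all } i. \tag{2}$$

### A. Anticipatory ADP (AADP) Algorithm

The ADP algorithm itself can fail for any $\alpha>2$. Take two identical $\alpha$-fair users with $h_{12}=h_{21}=1$, $\mathcal P_i=[1,2]$ and noise $n$. Start at $\boldsymbol p=(1,2)$, update both prices, and then update both powers. As $n\to0$, the unconstrained new powers tend to $2^{2-2/\alpha}>2$ and $2^{2/\alpha-1}<1$. For small $n$, the powers therefore alternate between $(1,2)$ and $(2,1)$.

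We modify the algorithm by evaluating each price at the power that the user would now choose. Define the *response* of user $i$ by

$$\mathcal R_i(J,c)=\big(\mathcal W_i(J,c),\ \mathcal C_i(\mathcal W_i(J,c),J)\big). \tag{3}$$

The AADP algorithm starts from any feasible powers and positive prices. Each user performs each of the following steps infinitely often, at arbitrary times.

1. POWER UPDATE: set $p_i$ to the first component of $\mathcal R_i(J_i,c_i)$.
2. PRICE UPDATE: set $\pi_i$ to the second component of $\mathcal R_i(J_i,c_i)$.

This uses the same information as the ADP algorithm. When the power limits are inactive, the response satisfies $\pi_i=\gamma_ic_i$, which is the load-spillage relation of [4].

### B. Convergence Analysis of AADP Algorithm

Write $y=\log p$, $z=-\log\pi$, $x=\log J$ and $q=-\log c$. Let $\omega(t)=-\log u_i'(e^t)$, so that $\omega'$ is the risk aversion. Every response satisfies $z=\omega(y-x)-y+2x$. When the power limits are inactive,

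$$y=x+\omega^{-1}(q-x),\qquad z=x+q-y. \tag{4}$$

Let $r$ be the risk aversion at the resulting SINR, and let $s=1/r$. Differentiating (4) gives

$$dy=(1-s)\,dx+s\,dq,\qquad dz=s\,dx+(1-s)\,dq. \tag{5}$$

For a user held at a power limit, we have instead

$$dy=0,\qquad dz=(2-r)\,dx. \tag{6}$$

Thus an unconstrained user averages its inputs when $r\ge1$, and a constrained user does not amplify them when $1\le r\le3$. This leads to the following result, proved in Appendix A.

*Proposition 1:* Suppose that $1\le a\le r_v(\gamma)\le b$ for all $v\in\mathcal U$ and $\gamma>0$, and that

$$(b-3)\rho<a. \tag{7}$$

Then each network in $\mathcal N(\mathcal U,\rho)$ has a unique KKT point, which is optimal, and the AADP algorithm converges to the corresponding solution of (2). This remains true if the updates of $(\boldsymbol y,\boldsymbol z)$ have errors tending to zero that keep the powers feasible. It also remains true if an update at time $t$ reads outdated values from times no earlier than $\tau(t)$, where $\tau(t)\to\infty$.

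For $b\le3$, condition (7) holds for every $\rho$.

## III. Limits of General Protocols

### A. Beacon and Price Protocols

A *protocol* gives each user a set of internal states, a metric space of messages and a deterministic update rule. When activated, user $i$ reads its *input*, which consists of $J_i$ and the current messages of the users that it hears. It then changes state and computes an *output* $(p_i,m_i)$, consisting of a feasible power and a message. The rule need not be continuous, and the memory is unlimited. We make one regularity assumption.

A1) If a user is activated repeatedly with a fixed input, starting from any state, its outputs have a limit point.

We call any such point a *solo limit* for that input. A1 holds whenever the messages lie in a compact set, such as a cube of any dimension. It excludes unbounded sequence numbers. We consider two classes of protocols.

- In a *beacon protocol*, user $i$ hears user $j$ only if $h_{ij}>0$. This models a receiver's beacon sent over the reverse channels, as suggested in [1]. The messages may have any meaning. The rules may depend on all network parameters except the noise powers.
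- In a *price protocol*, everyone hears everyone, and the messages are positive numbers. The rule of user $i$ depends only on $i$, $M$, $u_i$, $\mathcal P_i$ and the adjacent gains $(h_{ij})_j$. On each network the protocol must have a fixed point, meaning states and outputs from which no sequence of error-free activations changes the outputs.

The ADP and AADP algorithms, with the two steps performed alternately, belong to both classes.

An *execution* starts from arbitrary states and outputs. One user is activated at each step, and every user is activated infinitely often. The output emitted at step $t$ may differ from the computed one by a distance $e(t)$, where $\sum_te(t)<\infty$. Distances between powers or prices are measured on a logarithmic scale, and emitted powers are feasible. An error is not reported to the user, and the emitted output stays in force until that user's next activation.

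A protocol *converges* on a set of networks if, in every execution on each of them, the powers tend to a KKT point. For a price protocol, the messages must also tend to the prices in (2). The protocol is *optimal* if, in addition, the limit always solves Problem P1. It *tolerates delays* if it still converges when the messages read at step $t$ may date from any step in $[\tau(t),t]$, for any $\tau(t)\to\infty$.

*Theorem 1:* For any family $\mathcal U$, and for either class of protocols, the following are equivalent:

(a) $1\le r_v(\gamma)\le3$ for all $v\in\mathcal U$ and $\gamma>0$.

(b) Some protocol is optimal on $\mathcal N(\mathcal U)$.

(c) Some protocol converges on $\mathcal N(\mathcal U)$ and tolerates delays.

Moreover, if $r_v(\gamma)>3$ for some $v\in\mathcal U$ and some $\gamma$, then no protocol in either class converges on $\mathcal N(\mathcal U)$, even without delays.

The last statement needs neither simultaneous updates nor delayed messages. The family may consist of a single utility.

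### B. Convergent Protocols Must Take Prices

Call a profile of outputs $(\boldsymbol p,\boldsymbol m)$ *recurrent* in a network if each $(p_i,m_i)$ is a solo limit for the input that this profile gives user $i$.

*Lemma 2:* If a protocol converges on a network, then the powers of every recurrent profile form a KKT point. For a price protocol, the messages are the corresponding prices.

*Proof:* Start at $(\boldsymbol p,\boldsymbol m)$, with each user in a state that produces its solo limit. Give the users turns in cyclic order. In turn $k$, activate the current user $i$ one or more times, until its computed output is within $2^{-k}$ of $(p_i,m_i)$. At that last activation, use an error to emit exactly $(p_i,m_i)$.

Each user sees the same input at all of its activations, so every turn ends. This execution visits $(\boldsymbol p,\boldsymbol m)$ infinitely often. Its powers, and for a price protocol its messages, can therefore have no other limit. ∎

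A network is a *path* if $h_{ij}>0$ exactly when $j=i+1$. Write $h_i=h_{i,i+1}$, with terms involving $h_0$ or $h_M$ equal to zero. Call a measurement $J_i>0$ *admissible* if

$$h_{i-1}P_{i-1}^{\max}\le\bar\kappa J_i. \tag{8}$$

We next attach prices to messages. In a price protocol, $m_i$ *represents* the price $m_i$. In a beacon protocol, the definition is by induction from user $M$ down to user 1. Consider an input with admissible $J_i$ in which $m_{i+1}$, if $i<M$, represents some price. If $(p_i,m_i)$ is a solo limit for this input, then $m_i$ *represents* $\mathcal C_i(p_i,J_i)$. A message is allowed to represent several prices.

*Lemma 3:* Let a beacon or price protocol converge on $\mathcal N(\mathcal U,\rho)$, and consider a path in this set. Give user $i$ an input in which $J_i$ is admissible and, if $i<M$, $m_{i+1}$ represents $\pi_{i+1}$. Then every solo limit $(p_i,m_i)$ satisfies

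$$p_i=\mathcal W_i(J_i,h_i\pi_{i+1}),$$

and $m_i$ represents $\mathcal C_i(p_i,J_i)$.

*Proof:* First consider a beacon protocol. The claim about $m_i$ holds by definition. Unwinding the definition for $m_{i+1}$ gives, for each $k>i$, an admissible $J_k$ and a solo limit $(p_k,m_k)$ for the input $(J_k,m_{k+1})$. These satisfy $\pi_{i+1}=\mathcal C_{i+1}(p_{i+1},J_{i+1})$. Extend the list to $k=i-1,\dots,1$ by choosing any admissible $J_k$ and, using A1, any solo limit.

Now replace the noise powers by

$$n_k'=J_k-h_{k-1}p_{k-1}.$$

By (8), $n_k'\ge(1-\bar\kappa)J_k>0$ and $h_{k-1}P_{k-1}^{\max}\le\rho n_k'$. The new network thus belongs to $\mathcal N(\mathcal U,\rho)$. Its users follow the same rules, and $(\boldsymbol p,\boldsymbol m)$ is recurrent in it. Lemmas 1 and 2 give the claim about $p_i$.

Next consider a price protocol, and let the input be $(J_i,m_{-i})$. Form a network $N'$ in which user $i$ keeps its utility, power limits and adjacent gains, and has noise $J_i$. Every other user $j$ has $\mathcal P_j=\{1\}$ and interferes with nobody. Choose $n_j$ large enough that $N'\in\mathcal N(\mathcal U,\rho)$, and choose $\theta_j$ so that

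$$\mathcal C_j(1,n_j+h_{ij}p_i)=m_j.$$

Obtain $N''$ from $N'$ by setting $\mathcal P_i=\{p_i\}$ and changing $\theta_i$ so that the price of user $i$ at $(p_i,J_i)$ is $m_i$.

The protocol has a fixed point on $N''$. Since it converges there, the messages at this fixed point are $\boldsymbol m$. Hence $(1,m_j)$ is a solo limit for the corresponding input of each user $j\ne i$. These users follow the same rules in $N'$, so the same profile is recurrent in $N'$. Lemmas 1 and 2 give both claims. ∎

Under the hypotheses of Lemma 3, we can activate user $i$ alone until its output is close to a solo limit, and then emit that limit exactly. We call this a *move*. A move takes finitely many activations and uses one arbitrarily small error. It replaces the power and the represented price of user $i$ by $\mathcal R_i(J_i,h_i\pi_{i+1})$, whatever the protocol. Below, the error of the $k$th move is at most $2^{-k}$.

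### C. Oscillation in Path Networks

Fix $v,\tilde v\in\mathcal U$ and SINRs $\gamma_0,\tilde\gamma_0$. Set $\alpha=r_v(\gamma_0)$ and $\beta=r_{\tilde v}(\tilde\gamma_0)$. For $\kappa\in(0,1)$, form a path with $M=L+1$ users and

$$h_1=\dots=h_L=\kappa/\gamma_0,\qquad n_1=1,\qquad n_2=\dots=n_M=1-\kappa. \tag{9}$$

Users $i\le L$ have utility $\theta_iv$, with $\theta_i$ chosen so that $\mathcal C_i(\gamma_0,1)=\kappa^{M-i}$. Their power intervals, specified later, contain $\gamma_0$ in the interior. User $M$ has $P_M^{\max}=\tilde\gamma_0$ and utility $\theta_M\tilde v$, with $\mathcal C_M(\tilde\gamma_0,1)=1$. Since user $M$ interferes with nobody, its response always uses full power.

At the powers $(\gamma_0,\dots,\gamma_0,\tilde\gamma_0)$ every $J_i$ equals 1, and (2) holds with $\pi_i=\kappa^{M-i}$. We measure deviations from this *reference point* by

$$y_i=\log(p_i/\gamma_0)\quad(i\le L),\qquad z_i=-\log(\pi_i/\kappa^{M-i})\quad(i\le M).$$

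With $y_0=0$, we have

$$\log J_i=\ell(y_{i-1}),\qquad \ell(y)=\log(1-\kappa+\kappa e^y).$$

Note that $\ell(y)$ lies between $0$ and $y$.

The unconstrained response of user $i\le L$ is (4), with $x=\ell(y_{i-1})$, $q=z_{i+1}$ and the recentered function $\omega(t)=-\log[v'(\gamma_0e^t)/v'(\gamma_0)]$. The response of user $M$ has the form $z_M=\sigma(\ell(y_L))$. By (6), $\sigma(0)=0$ and $\sigma'(0)=2-\beta$.

*1) High risk aversion:* Let $\alpha\ge1$, $\beta>2$ and $s=1/\alpha$. Hold $z_M$ fixed and let the first $L$ users settle. By (5), the linearized equilibrium equations are

$$y_i=(1-s)\kappa y_{i-1}+sz_{i+1},\qquad z_i=s\kappa y_{i-1}+(1-s)z_{i+1}. \tag{10}$$

Eliminating the users in order gives $y_i=\lambda_iz_{i+1}$, where

$$\lambda_0=0,\qquad \lambda_i=s+\frac{(1-s)^2\kappa\lambda_{i-1}}{1-s\kappa\lambda_{i-1}}. \tag{11}$$

By induction, $0<\lambda_i\le1$ for $i\ge1$. If user $M$ now responds, $z_M$ is multiplied to first order by $-g_L(\kappa)$, where

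$$g_L(\kappa)=(\beta-2)\kappa\lambda_L.$$

Appendix B turns this local calculation into an exact cycle of moves, which gives the following.

*Proposition 2:* Suppose that $r_v\ge1$ near $\gamma_0$, that $\beta>2$, and that $g_L(\kappa_1)>1$ for some $L$ and some $\kappa_1\in(0,\bar\kappa)$. Then no beacon or price protocol converges on $\mathcal N(\mathcal U,\rho)$.

For $\alpha>1$, recursion (11) extends continuously to $\kappa=1$, where its solution is $\lambda_i=i/(i+\alpha-1)$. If $\beta=\alpha$, then

$$g_L(1)=\frac{(\alpha-2)L}{L+\alpha-1}. \tag{12}$$

This exceeds 1 exactly when $\alpha>3$ and $M>2+2/(\alpha-3)$. A single interferer reduces its power with price elasticity only $1/\alpha$, but a long chain does so with elasticity close to 1. The chain is what brings the threshold down to 3.

*2) Low risk aversion:* Here two users suffice.

*Proposition 3:* Suppose that $r_v(\gamma_0)=\alpha<1$ for some $v\in\mathcal U$, and that $\bar\kappa>\alpha/(2-\alpha)$. A beacon or price protocol that converges on $\mathcal N(\mathcal U,\rho)$ is not optimal there, and does not tolerate delays.

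*Proof:* Take $L=1$, $\tilde v=v$, $\tilde\gamma_0=\gamma_0$ and $\alpha/(2-\alpha)<\kappa<\bar\kappa$. A response of user 2, followed by an unconstrained response of user 1, maps $y_1=y$ to

$$T(y)=\omega^{-1}(\sigma(\ell(y))).$$

We have $T(0)=0$ and $T'(0)=\kappa(2-\alpha)/\alpha>1$. Choose $\eta>0$ such that $\kappa e^{2\eta}\le\bar\kappa$ and $T(y)-y$ has the sign of $y$ for $0<|y|\le\eta$.

With user 2 at full power,

$$\frac{\partial U}{\partial p_1}=h_1\big(e^{-\omega(y)}-e^{-\omega(T(y))}\big),$$

which also has the sign of $y$. We can therefore choose $\eta'\in(0,\eta]$ so that the total utility is smaller at $y=\eta'$ than at $y=-\eta$. Let $\mathcal P_1$ correspond to $y\in[-\eta,\eta']$. All measurements are admissible, and the network belongs to $\mathcal N(\mathcal U,\rho)$. Each endpoint is preserved by a move of user 2 followed by a move of user 1.

Starting at $\eta'$ and alternating these moves gives an execution that visits a suboptimal profile infinitely often. The protocol is thus not optimal.

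For delays, again start at $\eta'$. Let the initial message of user 2 be one that its move would produce at $y=-\eta$. In each round, user 2 moves first. User 1 then moves while reading the message that was in force at the start of the round. Its power alternates between the two endpoints. Every round is finite, so $\tau(t)\to\infty$. ∎

*Proof of Theorem 1:* If (a) holds, Proposition 1 shows that the AADP algorithm satisfies (b) and (c). If $r_v(\gamma_0)<1$ for some $v$ and $\gamma_0$, Proposition 3 with large $\rho$ rules out both.

If $r_v(\gamma_0)>3$, take $\tilde v=v$ and $\tilde\gamma_0=\gamma_0$. By (12), $g_L(\kappa_1)>1$ for some $L$ and some $\kappa_1<1$. Proposition 2 with large $\rho$ then rules out convergence, and hence also (b) and (c). ∎

## IV. Examples and Extensions

Table I summarizes the results for common utilities.

**TABLE I. Beacon and price protocols on networks with arbitrary weights and gains.**

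| Utility | Conclusion |
|---|---|
| $\log(1+\gamma)$, or $\alpha$-fair with $0<\alpha<1$ | No protocol is optimal, and none converges with delays |
| $\alpha$-fair, $1\le\alpha\le2$ | ADP reaches the optimum [1], as does AADP |
| $\alpha$-fair, $2<\alpha\le3$ | ADP can cycle; AADP is optimal |
| $\alpha$-fair, $\alpha>3$ | No protocol converges |

### A. Bounded Interference

Weak interference permits a larger risk aversion. Propositions 1 and 2 give two further sharp thresholds.

*Corollary 1:* The following hold for beacon and price protocols on $\mathcal N(\mathcal U,\rho)$.

(a) Let $\mathcal U$ consist of all utilities with risk aversion in $[1,b]$. If $b<3+1/\rho$, the AADP algorithm is optimal. If $b>3+1/\rho$, no protocol converges.

(b) Let $\mathcal U$ consist of one $\alpha$-fair utility. If $\rho\le1$, the AADP algorithm is optimal for every $\alpha\ge1$. If $\rho>1$, then for all sufficiently large $\alpha$ no protocol converges.

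*Proof:* The positive statements follow from (7). For the converse in (a), take $L=1$, $v=\log$, and let $\tilde v$ be $b$-fair. Then $g_1(\kappa)=(b-2)\kappa$, and $(b-2)\bar\kappa>1$ exactly when $b>3+1/\rho$.

For (b), induction in (11) gives $\alpha\lambda_L\to1+\kappa+\dots+\kappa^{L-1}$ as $\alpha\to\infty$. Hence $g_L(\kappa)\to\kappa+\dots+\kappa^L$. If $\rho>1$, we may fix $\kappa\in(1/2,\bar\kappa)$, and this limit exceeds 1 for large $L$. ∎

Thus the whole range $\alpha\ge1$ is available exactly when the interference-to-noise ratio is limited to at most 0 dB.

### B. Size of the Utility Loss

The cycle in Proposition 2 is small, and errors are used to maintain it. For price protocols, the failure can be large and error-free.

Call a price protocol *price-taking* if, from every state and for every fixed input, $\mathcal R_i(J_i,c_i)$ is a limit point of the outputs of user $i$. Examples are ADP, AADP, and their versions that move a fixed positive fraction toward each target. The proof of Lemma 3 for price protocols uses neither the path structure nor admissibility. It shows that a price protocol is price-taking whenever it converges on all networks with at most one adjustable power.

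*Proposition 4:* Let $\alpha>3$, $M>2+2/(\alpha-3)$ and $C>1$. There is a path of $M$ users with weighted $\alpha$-fair utilities, and a nonempty open set of initial powers and prices, with the following property. From every point of this set, every price-taking protocol has an error-free execution in which $U(\boldsymbol p(t))<CU^*$ infinitely often. Here $U^*<0$ is the optimal utility.

The proof is given in Appendix C. The loss factor is therefore unbounded with five users when $\alpha=4$, and with three users when $\alpha=6$.

## V. Conclusions

For beacon and price protocols, risk aversion in $[1,3]$ is necessary and sufficient for optimal power control on all networks under arbitrary schedules, arbitrary initial states and summable errors. The upper limit arises because a user at its power limit amplifies changes in interference, and a long chain of interferers returns the change almost undiminished. Damping does not help, since repeated activations undo it.

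The converse uses schedules in which one user can update arbitrarily often between updates of another. It does not apply when this ratio has a known bound, or when arbitrary messages can be exchanged in both directions. We have not treated randomized protocols. We also leave open whether KKT points can always be reached without delays when the risk aversion is at most 3 but falls below 1.

## Appendix

### A. Proof of Proposition 1

By (7), we can choose $w$ with

$$\bar\kappa\max\{1,b-2\}<w<\bar\kappa+a(1-\bar\kappa).$$

On the closed convex set $\prod_i[\log P_i^{\min},\log P_i^{\max}]\times\mathbb R^M$, use the norm

$$\|(\boldsymbol y,\boldsymbol z)\|=\max_i\max\{|y_i|,\ |z_i|/w\}. \tag{13}$$

Let $F$ replace every user's power and price by its response. We show that $F$ is a contraction.

Traverse a segment of length $\Delta$ at constant speed in unit time. The derivatives $\partial x_i/\partial y_j=h_{ji}p_j/J_i$ are nonnegative and sum to at most $\bar\kappa$. If $c_i>0$, the derivatives $\partial q_i/\partial z_j=h_{ij}\pi_j/c_i$ are nonnegative and sum to 1. Therefore $|\dot x_i|\le\bar\kappa\Delta$ and $|\dot q_i|\le w\Delta$.

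Since $\omega'\in[a,b]$, the unconstrained power in (4) is continuously differentiable. The actual power is its projection onto an interval, so both components of the response are Lipschitz along the segment. Equation (5) holds where this power is interior. Equation (6) holds almost everywhere on the set where it equals a limit. It also covers users with $c_i=0$, who always choose full power.

Using $1/b\le s\le1/a$ and $|2-r|\le\max\{1,b-2\}$, integration shows that $F$ has Lipschitz constant at most

$$\nu=\max\left\{\bar\kappa+\frac{w-\bar\kappa}{a},\ \ 1-\frac{1-\bar\kappa/w}{b},\ \ \frac{\bar\kappa\max\{1,b-2\}}{w}\right\}<1. \tag{14}$$

Thus $F$ has a unique fixed point. By Lemma 1, it gives the only KKT point, which must be the optimum.

The iterates are bounded, because feasible values of $p_i$ and $J_i$ lie in compact subsets of $(0,\infty)$. Let $D<\infty$ be the upper limit of their distance from the fixed point. For any $\epsilon>0$, all values read after some time are within $D+\epsilon$ of that point. Since (13) is a maximum norm, this also holds for vectors assembled from different times. Each later update puts its coordinate within $\nu(D+\epsilon)+o(1)$.

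Every coordinate is updated infinitely often, so $D\le\nu(D+\epsilon)$. Letting $\epsilon\to0$ gives $D=0$. ∎

### B. Proof of Proposition 2

Choose $\kappa_0\in(0,\kappa_1)$ with $(\beta-2)\kappa_0<1$, so that $g_L(\kappa_0)<1$. Let $\kappa$ range over $[\kappa_0,\kappa_1]$. Choose $\eta>0$ such that $\kappa_1e^{3\eta}\le\bar\kappa$ and $r_v\ge1$ on $[\gamma_0e^{-3\eta},\gamma_0e^{3\eta}]$. For $i\le L$, set $P_i^{\max}=\gamma_0e^{2\eta}$ and take any positive $P_i^{\min}\le\gamma_0e^{-2\eta}$. These paths belong to $\mathcal N(\mathcal U,\rho)$, since $h_iP_i^{\max}\le\bar\kappa$ and $n_{i+1}\ge1-\bar\kappa$.

*Settling the chain.* Let $Q$ be the cube on which $|y_i|,|z_i|\le\eta$ for all $i\le L$. Fix $z_M=\zeta\in(-\eta,\eta)$. On $Q$ we have $J_i\ge e^{-\eta}$, so all measurements are admissible and $0<\ell'\le\bar\kappa$.

Because $\omega(0)=0$ and $\omega'\ge1$ on $[-3\eta,3\eta]$, both outputs in (4) lie between $x$ and $q$ whenever $|x|,|q|\le\eta$. The responses of users $1,\dots,L$ therefore preserve $Q$, and their power limits are inactive.

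Take $w\in(\bar\kappa,1)$ in (13). Only (5) is needed here, so the first two terms of (14) apply, with $a=1$ and with $b$ the maximum of $r_v$ on the chosen interval. These responses thus form a contraction of $Q$, uniformly in $\kappa$ and $\zeta$. Repeated sweeps in the order $L,\dots,1$ converge to its unique fixed point.

Let $Y_i(\kappa,\zeta)$ be the log-powers at this fixed point. The Jacobian of the contraction has norm less than 1. By the implicit function theorem, $Y_i$ is continuously differentiable. It vanishes at $\zeta=0$, and (10) gives $\partial_\zeta Y_L(\kappa,0)=\lambda_L$.

*Finding a cycle.* Define

$$\phi_\kappa(\zeta)=\sigma\big(\ell(Y_L(\kappa,\zeta))\big). \tag{15}$$

Then $\phi_\kappa(\zeta)=-g_L(\kappa)\zeta+o(\zeta)$ uniformly on $[\kappa_0,\kappa_1]$, and $g_L$ is positive and continuous there. For a sufficiently small $\zeta^+\in(0,\eta)$, we have $\phi_\kappa(\zeta^+)\in(-\eta,0)$ for every such $\kappa$, and

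$$\phi_{\kappa_0}(\phi_{\kappa_0}(\zeta^+))<\zeta^+<\phi_{\kappa_1}(\phi_{\kappa_1}(\zeta^+)).$$

By the intermediate value theorem, some $\kappa$ satisfies $\phi_\kappa(\phi_\kappa(\zeta^+))=\zeta^+$. Fix this $\kappa$, and set $\zeta^-=\phi_\kappa(\zeta^+)<0$ and $Y_i^\pm=Y_i(\kappa,\zeta^\pm)$. By (15), $Y_L^+\ne Y_L^-$.

*Building the execution.* Suppose that a protocol converges on $\mathcal N(\mathcal U,\rho)$, so that moves are available. Start with $y_i=Y_i^-$ for $i\le L$, and with arbitrary messages. Let user $M$ move. Its message now represents the price with $z_M=\zeta^+$.

Next perform sweeps of moves in the order $L,\dots,1$. In this order, each user hears a message from its successor that already represents a price, so Lemma 3 applies from the first sweep onward. After that sweep, the powers and represented prices lie in $Q$. They then converge to the fixed point for $\zeta^+$.

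After enough sweeps, let user $L$ move once more, and use an additional error to make its emitted log-power exactly $Y_L^+$. This error can be arbitrarily small. It leaves the represented price unchanged and keeps the profile in $Q$. A move of user $M$ now gives exactly $z_M=\zeta^-$.

Repeat with the signs exchanged, making the additional error in phase $k$ at most $2^{-k}$. Every user is activated infinitely often, and the errors are summable. But $y_L$ takes each of the values $Y_L^+$ and $Y_L^-$ infinitely often, which contradicts convergence. ∎

### C. Proof of Proposition 4

Use the path (9) with $\alpha$-fair utilities and $\gamma_0=\tilde\gamma_0=1$. Then $\omega(t)=\alpha t$ and $\sigma(x)=-(\alpha-2)x$. Choose $\delta>0$ such that $e^{(\alpha-1)\delta/(\alpha-2)}>CM$.

First ignore the power limits of users $1,\dots,L$. On each bounded set, $\ell'$ is bounded away from 1. The contraction argument of Appendix B therefore applies on cubes of every size. For any fixed $z_M=\zeta$, sweeps converge from any start to a unique fixed point, whose coordinates lie in $[-|\zeta|,|\zeta|]$. The responses are increasing in their inputs, so $Y_L$ is nondecreasing in $\zeta$ and $\phi_\kappa$ is nonincreasing.

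As $\kappa\to1$, $\ell(y)\to y$ uniformly on bounded sets. Every limit of the fixed points thus solves (10) with $\kappa=1$. It follows that $\phi_\kappa(\pm\delta)\to\mp g_L(1)\delta$. Since $g_L(1)>1$ by (12), we can fix $\kappa<1$ such that

$$\zeta>\delta\ \Rightarrow\ \phi_\kappa(\zeta)<-\delta,\qquad \zeta<-\delta\ \Rightarrow\ \phi_\kappa(\zeta)>\delta. \tag{16}$$

Choose $Z>\max\{\delta,(\alpha-2)|\log(1-\kappa)|\}$, and let $I=(-(\alpha-2)Z,\,Z)$. All responses preserve the condition that $y_1,\dots,y_L,z_1,\dots,z_M$ lie in $I$. For $i\le L$ this follows by averaging, and for user $M$ it follows from $\log(1-\kappa)<\ell(y_L)<Z$. Let the log-power intervals of users $i\le L$ be the closure of $I$, so that their limits are inactive, and let $\mathcal P_M=[1/2,1]$.

Let $\Omega$ be the relatively open set of profiles with these coordinates in $I$ and $|z_M|>\delta$. From any point of $\Omega$, perform enough sweeps of exact responses, followed by a response of user $M$. By (16), the result lies in $\Omega$ and has $z_M$ of the opposite sign. If $z_M$ was initially positive, it also has $\log J_M>\delta/(\alpha-2)$.

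These conditions are open, and the responses are continuous. A price-taking protocol can approximate each of the finitely many responses arbitrarily well by repeated activations. It can therefore meet the same conditions without errors. Repeating this phase gives an execution in which $\log J_M>\delta/(\alpha-2)$ infinitely often.

All utilities are negative, $\theta_M=1$ and $p_M\le1$. At these times, therefore,

$$U\le-\frac{J_M^{\alpha-1}}{\alpha-1}<-\frac{CM}{\alpha-1}.$$

The reference point has utility $-\sum_i\kappa^{M-i}/(\alpha-1)$, so $U^*\ge-M/(\alpha-1)$. Hence $U<CU^*$. ∎
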